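# EXACT SIMULATION OF ELLIPTIC DIFFUSIONS CONDITIONED TO SURVIVE IN A BOUNDED DOMAIN, AT A COST UNIFORM IN THE HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a time-homogeneous, uniformly elliptic diffusion in $\mathbb R^d$ with Hölder diffusion matrix and bounded measurable drift. It is killed on leaving a bounded domain with the exterior corkscrew property, such as a Lipschitz domain. Using only point evaluations, we draw its values at $m$ prescribed times exactly, conditionally on survival up to time $T$, at expected cost at most $Cm$. The constant depends on the domain, the coefficient class and the distance from the starting point to the boundary, but not on $T$. The method also samples the $Q$-process and the quasi-stationary distribution. It gives an unbiased estimator of the survival probability with relative variance $\varepsilon^2$ at cost $O((1+T)^2\varepsilon^{-2})$, which is optimal over the class for large $T$ and small $\varepsilon$. On a half-line, no exact conditional sampler for this class has cost bounded in $T$.

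*Keywords:* Exact simulation; killed diffusion; rare event; quasi-stationary distribution; Bernoulli factory

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60J60

## 1. Introduction

Let $X$ solve

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d, \tag{1}$$

and let $\tau$ be its first exit time from an open set $H\ni x_0$. Barrier option prices and survival probabilities have the form

$$\nu=\mathrm E[h(X_T)\mathbf 1_{\{\tau>T\}}]. \tag{2}$$

Casella and Roberts (2008) showed how to estimate $\nu$ without bias when $d=1$ and, after reduction to $\sigma=1$, the drift is $C^1$ with $\mu^2+\mu'$ suitably bounded. They draw an exact skeleton of the free process and then decide whether the interpolating Brownian bridges leave $H$.

If $H$ is bounded, the survival probability decays exponentially in $T$. Exponentially many skeletons are then needed to obtain one surviving path, or to estimate $\nu$ with fixed relative accuracy. We remove this exponential cost, in every dimension and for much rougher coefficients.

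### 1.1. Background

The exact algorithm of Beskos and Roberts (2005) has been extended to further barrier problems (Pollock *et al.* (2016)) and to one-dimensional exit times (Herrmann and Zucca (2020)). Frikha *et al.* (2019) gave unbiased estimators for one-dimensional killed diffusions, and Hodgson *et al.* (2022) developed unbiased splitting for rare events.

Blanchet and Zhang (2020) gave an exact sampler for general multivariate diffusions, with infinite expected cost. Blanchet *et al.* (2026) achieved expected cost $O(T+m)$ for $m$ observations of an unkilled elliptic diffusion with time-dependent $C^1_b$ coefficients. They also sampled bridges at a cost polynomial in $T$.

Conditioning on survival produces a Feynman–Kac law. In discrete time, perfect simulation of such laws was studied by Andrieu *et al.* (2012) and by Lee *et al.* (2014), who obtained a cost quadratic in the horizon under regularity assumptions. Particle methods approximate the conditional law uniformly in time, but with a bias (Oçafrain and Villemonais (2016)). Under mixing assumptions they estimate normalising constants at a cost of order $T^2\varepsilon^{-2}$ (Cérou *et al.* (2011)). These methods presuppose a sampler for the underlying transitions. We know of no earlier general exact sampler for a diffusion conditioned on survival whose cost is bounded in $T$, even for $d=1$.

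### 1.2. A new approach

Our construction has two stages.

- We write the killed transition density as a series of explicit *nonnegative* terms. This gives samplers over bounded time intervals. Walks driven by nonnegative Levi kernels go back to Ermakov *et al.* (1989). Our randomisation of individual terms follows Bally and Kohatsu-Higa (2015) and Blanchet *et al.* (2026).
- Over a long fixed interval, we split the kernel into a rank-one part and a small remainder, in the manner of Nummelin (1978). Its normalised powers are then sampled by a subcritical recursion whose expected size is bounded in $T$. Related ideas for spin systems appear in Ferrari *et al.* (2002), Weitz (2006) and Anand and Jerrum (2022).

Section 2 states the results and the analytic facts that we need. Section 3 contains the algorithms and Section 4 the lower bounds. Section 5 concludes, and the analytic proofs are in the appendices.

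## 2. Theoretical framework

### 2.1. The model

Fix $d\ge1$, $\alpha\in(0,1]$ and $\Lambda\ge1$, and put $a=\sigma\sigma^\top$. We assume the following.

**(A1)** $\Lambda^{-1}I\le a\le\Lambda I$ and $\|a(y)-a(z)\|\le\Lambda|y-z|^\alpha$ on $\mathbb R^d$.

**(A2)** $\mu$ is Borel and $|\mu|\le\Lambda$.

**(A3)** $H$ is bounded, open and connected. For some $\kappa\in(0,1)$, every set $B(x,R)\setminus H$ with $x\in\partial H$ and $0<R\le\operatorname{diam}H$ contains an open ball of radius $\kappa R$.

Under (A1) and (A2), equation (1) has a unique weak solution, which is strong Markov (Stroock and Varadhan (1979, Chapter 7)). The two-barrier problems of Casella and Roberts are included, since the drift outside $H$ is irrelevant.

Let $\delta(y)=\operatorname{dist}(y,H^c)$. The domain is accessed through a Borel function $\rho$ with $\delta/\Lambda\le\rho\le\delta$. Write $H_\eta=\{\rho\ge\eta\}$. We fix $\eta>0$ and assume that $x_0\in H_\eta$.

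Cost is counted in a real-number model similar to that of Blanchet *et al.* (2026). One unit is charged for an arithmetic operation, comparison, integer part, exponential or logarithm, for a uniform or Gaussian variate, and for one evaluation of $\mu$, $a$, $\rho$ or $h$.

Constants $c,C>0$ and $\zeta\in(0,1)$ depend only on $(d,\alpha,\Lambda,H,\eta)$ and may change from line to line. Our algorithms have finitely many such constants built in. They have no other prior information about the coefficients.

### 2.2. Main results

**Theorem 1.** *Assume (A1)–(A3) and $x_0\in H_\eta$. For any $0<t_1<\dots<t_m$, the skeleton $(X_{t_1},\dots,X_{t_m})$ can be sampled exactly, at expected cost at most $Cm$, under each of the following laws:*

*(i) $\mathrm P(\,\cdot\mid\tau>T)$, for any $T\ge t_m$;*

*(ii) $\mathrm P(\,\cdot\mid\tau>T,\ X_T=x_1)$, for any $T\ge\max(3,t_m)$ and $x_1\in H_\eta$;*

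*(iii) the $Q$-process law $\lim_{T\to\infty}\mathrm P(\,\cdot\mid\tau>T)$.*

*Moreover, the quasi-stationary distribution $\lim_{T\to\infty}\mathrm P(X_T\in\cdot\mid\tau>T)$ can be sampled exactly at expected cost at most $C$.*

The bridge in (ii) is defined through the density (7) below.

**Theorem 2.** *Assume (A1)–(A3) and $x_0\in H_\eta$. Let $T>0$, $\varepsilon\in(0,1]$ and $\mathrm E[h(X_T)^2\mid\tau>T]<\infty$. There is an unbiased estimator $\hat\nu$ of (2), nonnegative if $h$ is, with expected cost at most $C(1+T)^2\varepsilon^{-2}$ and*

$$\operatorname{var}(\hat\nu)\le\varepsilon^2\,\mathrm P(\tau>T)^2\,\mathrm E[h(X_T)^2\mid\tau>T].$$

For $h=1$ the relative variance is thus at most $\varepsilon^2$. The next result shows that this cost has the optimal order, and that Theorem 1 fails without the boundedness of $H$.

**Theorem 3.** *Let $a=I$. Consider algorithms which access $\mu$ by point evaluations and are valid for all Borel drifts with $|\mu|\le1$. Let $N$ be the supremum over these drifts of the expected number of evaluations.*

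*(i) Assume (A3), $h=1$, $T\ge\max(80,8\operatorname{diam}H)$ and $0<\varepsilon\le1/8$. If the output always satisfies $\mathrm E(\hat\nu/\nu-1)^2\le\varepsilon^2$, then $N\ge cT^2\varepsilon^{-2}$.*

*(ii) Let $H=(0,\infty)$, $x_0=1$ and $T\ge56^2$. If the output always has the law of $X_T$ given $\tau>T$, then $N\ge cT$.*

### 2.3. Preliminaries

Let $M(v,\cdot)$ be a family of finite measures indexed by an input $v$ and depending on the coefficients. We call $M$ *samplable* if, for some constant $C$, an algorithm returns a point with subprobability law $M(v,\cdot)/C$ and otherwise reports failure. Its expected cost must be bounded uniformly in $v$ and in the coefficients. Nonnegative functions are regarded as measures on one point. Thus $f$ is samplable if we can flip a coin of probability $f(v)/C$.

We use the linear Bernoulli factory of Huber (2016, Theorem 1). Given $C>1$ and $\epsilon\in(0,1)$, it turns any $p$-coin with $Cp\le1-\epsilon$ into a $Cp$-coin, using at most $9.5C/\epsilon$ flips on average. The following consequences are standard; compare Nacu and Peres (2005) and Lee *et al.* (2014).

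**Lemma 1.** *(i) Sums and compositions of a fixed number of samplable families are samplable. So are their products with samplable functions of the input and output.*

*(ii) If $M$ is samplable with total mass at most $1/2$, then it is samplable with normalising constant $1$.*

*(iii) Let $f,g$ be samplable functions. If $f\ge c$, then $1/f$ is samplable. If $f-g\ge c$, then $f-g$ is samplable.*

*Proof.* For (i), choose a summand at random, run samplers in succession, or thin the output.

For (ii), the success indicator is a $p$-coin, where $Cp$ is the total mass. Flip a $Cp$-coin. On heads, run the sampler until it succeeds, and on tails report failure. The expected number of these further runs is at most $C$.

For (iii), put $p=f/C$ and $q=g/C$. If $p\ge2\epsilon$, use

$$\frac\epsilon p=\sum_{n\ge0}\epsilon(1-\epsilon)^n\Big(\frac{1-p}{1-\epsilon}\Big)^n .$$

If $p-q\ge\epsilon$, double the coin of probability $(1-p+q)/2$ and take the complement. In each case Wald's identity bounds the expected cost. ∎

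### 2.4. The transition density of the killed process

Let $L=\frac12a:D^2+\mu\cdot\nabla$ and $L_y=\frac12a(y):D^2$, both acting on the variable $z$. Let $g_t$ be the $\mathcal N(0,2\Lambda tI)$ density, and put $\gamma=\alpha/5$. Define

$$Y(t,v)=(2\pi t)^{-d/2}\exp\Big(-\frac{(1+t^\gamma)|v|^2}{2t}-\frac{d+2}{2\gamma}t^\gamma\Big),\qquad \Phi(u)=\frac{(u-1)_+^3}{u^2}, \tag{3}$$

and $F=\Phi(Y)$. For a centre $y$ and a radius $r$, set

$$Z_y(s,z)=\frac{F\big(s/r^2,\ a(y)^{-1/2}(z-y)/r\big)}{r^d\sqrt{\det a(y)}},\qquad \Theta_y=(L-\partial_s)Z_y. \tag{4}$$

Both functions can be evaluated at bounded cost from $a(y)$, $a(z)$ and $\mu(z)$.

**Lemma 2.** *There is a constant $r_0\in(0,1]$ such that the following holds for $r\le r_0$. The functions $Z_y$ and $\Theta_y$ vanish unless $s<r^2$ and $|z-y|\le\sqrt{d\Lambda}\,r$, and*

$$0\le Z_y(s,z)\le Cg_s(z-y),\qquad 0\le\Theta_y(s,z)\le Cr^{-2\gamma}s^{\gamma-1}g_s(z-y), \tag{5}$$

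$$\iint|(L-L_y)Z_y|\,dz\,ds\le Cr^\alpha. \tag{6}$$

*Proof.* See Appendix A.

For $y\in H$ we take $r=c_0\rho(y)$. Here $c_0$ is so small that $r\le r_0$ and the supports lie in $|z-y|\le\delta(y)/2$. Let

$$\Theta f(t,y)=\int_0^t\!\!\int\Theta_y(s,z')f(t-s,z')\,dz'\,ds.$$

For $z\in H$, put $Z^{(0)}_z(t,y)=Z_y(t,z)$ and $Z^{(n+1)}_z=\Theta Z^{(n)}_z$, and define

$$p_t(z,y)=\sum_{n\ge0}Z_z^{(n)}(t,y). \tag{7}$$

**Proposition 1.** *(i) The function $p_t(z,\cdot)$ is a density of $\mathrm P_z(X_t\in\cdot\,,\tau>t)$. The Chapman–Kolmogorov identity holds for $p$ at every pair of points of $H$.*

*(ii) There are constants $\beta\in(0,1/2]$ and $\xi>0$ such that $\omega=\rho^\beta$ and $\hat\Theta f(y)=\iint e^{-\xi s}\Theta_y(s,z)f(z)\,dz\,ds$ satisfy*

$$\hat\Theta^n(\omega^j)\le C\zeta^n\omega^j,\qquad j=1,2,\quad n\ge0. \tag{8}$$

*(iii) We have $p_2(z,y)\le C\omega(y)^2$ on $H\times H$. For each $\eta'>0$, we have $p_t(z,y)\ge c(\eta')>0$ for $z,y\in H_{\eta'}$ and $t\in[1,3]$.*

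*Proof.* See Appendix B.

We simulate backwards in time, using

$$K_t(y,dz)=\frac{p_t(z,y)\,\omega(z)}{\omega(y)}\,dz,\qquad f_t(y)=\frac{p_t(x_0,y)}{\omega(y)}. \tag{9}$$

With $K_0=I$, we have $K_sK_t=K_{s+t}$ and $K_sf_t=f_{s+t}$. Let $k_n(y,z)$ be the density of $K_{2n}$ given by (9). Put $G_0=H_{\eta/(2\Lambda)}$, and note that $G_0\supset B(x_0,\eta/2)$.

**Proposition 2.** *There are $\lambda\in[c,C]$ and functions $0<\varphi,\psi\le C\omega$, with $\int_H\varphi\psi=1$ and $\varphi,\psi\ge c(\eta')$ on each $H_{\eta'}$, such that*

$$|\lambda^{-n}k_n(y,z)-\varphi(y)\psi(z)|\le C\zeta^n,\qquad y,z\in H,\ n\ge1. \tag{10}$$

*For all $y,z\in H$,*

$$p_t(z,y)\le C\lambda^{t/2}\quad(t\ge2),\qquad \mathrm P_z(\tau>t)\le C\lambda^{t/2}\quad(t\ge0), \tag{11}$$

*and for $y,z\in G_0$,*

$$p_t(z,y)\ge c\lambda^{t/2}\quad(t\ge1),\qquad \mathrm P_z(\tau>t)\ge c\lambda^{t/2}\quad(t\ge0). \tag{12}$$

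*The limits in Theorem 1 exist in total variation. The $Q$-process skeleton has the killed law reweighted in proportion to $(\psi/\omega)(X_{t_m})$. The quasi-stationary density is proportional to $\omega\varphi$.*

Convergence results of this kind are well known; see Champagnat and Villemonais (2023). We need constants that are uniform over the class, so a proof is given in Appendix C. The algorithms never compute $\lambda$, $\varphi$ or $\psi$.

## 3. The exact Monte Carlo algorithm

### 3.1. Bounded time intervals

Write $\mathcal N_{x,t}(dz)=g_t(z-x)\,dz$, and let $\mathcal N_{x,0}$ be the unit mass at $x$.

**Proposition 3.** *Fix constants $t_*\ge1$ and $\eta'>0$. For inputs $x,y\in H$, $s\in(0,t_*]$ and $t\in[0,t_*]$, the measures $K_s(y,dz)$ and*

$$\frac{\mathbf 1_{H_{\eta'}}(z)\,p_s(z,y)\,\mathcal N_{x,t}(dz)}{\omega(y)\,(1+g_{t+s}(y-x))} \tag{13}$$

*are samplable.*

*Proof.* Let $A$ be the kernel that moves from $(s,y)$ to $(s-s',y')$ with density

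$$e^{-\xi s'}\Theta_y(s',y')\,\frac{\omega(y')}{\omega(y)},\qquad 0<s'<s.$$

On its support $\omega(y')/\omega(y)\le C$. The envelope in (5), restricted to $s'<r^2$, has mass $C/\gamma$. Hence $A$ is samplable by one rejection step.

By (8), $A^{n_1}1\le1/4$ for some constant $n_1$. By Lemma 1(ii), $2A^{n_1}$ is samplable with normalising constant $1$. Drawing $j$ geometrically, we see that

$$U=\sum_{n\ge0}A^n=\sum_{j\ge0}2^{-j}(2A^{n_1})^j\sum_{i<n_1}A^i$$

is samplable. For $f\ge0$ we have

$$\omega(y)^{-1}\sum_{n\ge0}\Theta^nf(s,y)=e^{\xi s}\,U\big[e^{-\xi\,\cdot}f/\omega\big](s,y). \tag{14}$$

The measure $Z_y(s,z)\omega(z)\,dz/\omega(y)$ is samplable by (5). So (7) and (14) show that $K_s$ is samplable.

For (13), let $n_0=\lceil d/(2\gamma)\rceil$ and

$$M_n(s,y;dz)=\mathbf 1_{H_{\eta'}}(z)\,Z_z^{(n)}(s,y)\,\mathcal N_{x,t}(dz)/\omega(y).$$

The term $Z_z^{(n)}(s,y)$ is the integral of

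$$Z_{y_1}(s_0,y_0)\prod_{i=1}^n\Theta_{y_{i+1}}(s_i,y_i)$$

over chains $z=y_0,y_1,\dots,y_{n+1}=y$ in $H$ and durations $s_0+\dots+s_n=s$. The integrand vanishes unless $\delta(y_{i+1})\ge\frac23\delta(y_i)$ for all $i$. Thus, for $n\le n_0$ and $z\in H_{\eta'}$, all the radii and $\omega(y)$ are bounded below. By (5), the integrand divided by $\omega(y)$ is at most

$$C\prod_{i=1}^ns_i^{\gamma-1}\prod_{i=0}^ng_{s_i}(y_{i+1}-y_i).$$

Combined with $\mathcal N_{x,t}(dy_0)$, this envelope has mass equal to a constant times $s^{n\gamma}g_{t+s}(y-x)$. Once normalised, it is the law of Dirichlet$(1,\gamma,\dots,\gamma)$ proportions of $s$, together with the corresponding points of a Brownian bridge from $(0,x)$ to $(t+s,y)$ with variance parameter $2\Lambda$. It can be sampled at bounded expected cost (Devroye (1986)).

One rejection step now shows that $M_n/(s^{n\gamma}g_{t+s}(y-x))$ is samplable for $n\le n_0$. This handles the terms of (13) with $n<n_0$. Since $s^{n_0\gamma}g_{t+s}\le C$, the family $M_{n_0}$ is itself samplable. By (14), so is $\sum_{n\ge n_0}M_n$. ∎

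Taking $t=0$ in (13) shows that $p_s(x,y)/\omega(y)$ is a samplable function of $x\in H_{\eta'}$, $y\in H$ and $s\in[1,t_*]$.

### 3.2. A rank-one splitting

**Lemma 3.** *There are constants $\ell\in\mathbb N$ and $B\ge1$, a number $b\in[c,C]$, a function $\chi$, a measure $\pi$ and a kernel $R$ such that $b,\chi,\pi,R$ are nonnegative and samplable, and*

$$P:=K_{2\ell}/b=\chi\otimes\pi+R,\qquad \pi(\chi)=1, \tag{15}$$

*with $\chi\le B$, $\pi(H)\le B$ and $R1\le1/(64B^2)$.*

*Proof.* Take $\epsilon\in(0,1/8)$, and let $G=H_{\eta'}$ with $\eta'\le\eta$ so small that $\int_G\varphi\psi\ge3/4$. By (10), we can choose $\ell$ so that $\zeta^\ell\le\epsilon$ and

$$\Big|\frac{k_\ell(y,z)}{\lambda^\ell\varphi(y)\psi(z)}-1\Big|\le\frac\epsilon{20}\qquad\text{on }G\times G.$$

Identifying $\pi$ with its density, define

$$\chi_0(y)=(1-\epsilon)\mathbf 1_G(y)k_\ell(y,x_0),\qquad \pi(z)=\mathbf 1_G(z)\frac{k_\ell(x_0,z)}{k_\ell(x_0,x_0)},$$

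and put $b=\int\chi_0\pi$ and $\chi=\chi_0/b$. On $G\times G$,

$$1-2\epsilon\le\frac{\chi_0(y)\pi(z)}{k_\ell(y,z)}\le1-\frac\epsilon2. \tag{16}$$

Hence (15) defines a nonnegative kernel $R$, and $b\ge(1-2\epsilon)\int_Gk_\ell(y,y)\,dy\ge\lambda^\ell/2$. Also $\chi\le C\varphi\,\psi(x_0)$ and $\pi\le C\psi/\psi(x_0)$. This gives a bound $B$ that does not depend on $\epsilon$, $\eta'$ or $\ell$.

For $y\in G$, (10) and (16) give $R1(y)\le C(\epsilon+|H\setminus G|)$. For $y\notin G$, (10) gives

$$R1(y)\le C(\varphi(y)+\zeta^\ell)\le C((\eta')^\beta+\epsilon).$$

Here too $C$ is independent of $\epsilon$, $\eta'$ and $\ell$. We fix $\epsilon$ and $\eta'$ so that $R1\le1/(64B^2)$, and then fix $\ell$.

On $G\times G$ the function $k_\ell$ is bounded below, and it is samplable by Proposition 3. By Lemma 1, $\chi_0$, $\pi$, $b$, $1/b$ and $\chi$ are samplable; integrals over $H$ use a uniform point of a cube containing $H$. Finally,

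$$R(y,dz)=b^{-1}K_{2\ell}(y,dz)\Big(1-\frac{\chi_0(y)\pi(z)}{k_\ell(y,z)}\Big).$$

The bracket equals $1$ off $G\times G$. On $G\times G$ it is samplable by (16) and Lemma 1(iii). ∎

### 3.3. Arbitrary time intervals

By Lemma 1(ii), each of $\pi/(2B)$, $\chi/(2B)$ and $32B^2R$ is samplable with normalising constant $1$. Put $e_j=\pi R^j\chi$, so that $e_0=1$. For $j\ge1$,

$$8^je_j=(4B^2)^{1-j}\,\frac{\pi}{2B}\,(32B^2R)^j\,\frac{\chi}{2B}\le1,$$

and a coin with this probability has expected cost at most $Cj$.

Let $u_0=1$, $u_n=\pi P^{n-1}\chi$ and $\theta_n=u_{n-1}/u_n$. Expanding $P^{n-1}$ according to its first rank-one factor gives $u_n=\sum_{j=0}^{n-1}e_ju_{n-1-j}$. Therefore

$$\theta_n=\frac1{1+q_n},\qquad q_n=\sum_{j=1}^{n-1}e_j\,\theta_{n-1}\cdots\theta_{n-j}\le\frac17. \tag{17}$$

**Algorithm 1.** (A $\theta_n$-coin, for $n\in\{1,2,\dots,\infty\}$, with $\infty-j=\infty$.)

1. *Set $i=0$.*
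2. *Draw $J$ with $\Pr(J=j)=8^{-j}$ for $j\ge1$ and $\Pr(J=0)=6/7$.*
3. *If $1\le J\le n-1$, flip an $8^Je_J$-coin and call Algorithm 1 independently with arguments $n-1,\dots,n-J$. If all these return $1$, increase $i$ by one and go to 2.*
4. *Output $1$ if $i$ is even, and $0$ otherwise.*

**Lemma 4.** *Algorithm 1 has expected cost at most $C$ for every $n\le\infty$. For finite $n$ it outputs $1$ with probability $\theta_n$. For $n=\infty$ this probability is $\theta_\infty=\lim_n\theta_n$.*

*Proof.* Give each call its own sequence of copies of $J$. The number of calls that it makes directly is at most the sum of these copies before the first zero. This sum has mean $(8/49)/(6/7)=4/21$. The recursion tree is therefore contained in a Galton–Watson tree of mean size $21/17$. The remaining work of a call is bounded by a function of its own random inputs, with mean at most $C$. This proves the cost bound.

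For finite $n$, induction shows that each pass through steps 2 and 3 increases $i$ with probability $q_n$. So $i$ is finally even with probability $(1-q_n)\sum_{k\ge0}q_n^{2k}=\theta_n$.

With the same random inputs, the runs with arguments $n$ and $\infty$ agree whenever the dominating tree has at most $n$ vertices. The probability of this event tends to $1$. ∎

For $t\ge2\ell$, set $N_t=b^nu_{n-1}$ with $n=\lfloor t/(2\ell)\rfloor$. For all real $t<2\ell$, set $N_t=1$. The number $N_t$ is unknown and may be exponentially small. The next result shows that we can nevertheless divide by it.

**Proposition 4.** *The family $K_t(y,\cdot)/N_t$ is samplable over all $t\ge0$ and $y\in H$, and $c\lambda^{t/2}\le N_t\le C\lambda^{t/2}$. There is also a samplable kernel $K_\infty=c_*\,\varphi\otimes\psi$ with $c_*\in[c,C]$.*

*Proof.* Expand $P^n$ according to its first and last rank-one factors, and divide by $u_{n-1}$. This gives

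$$\frac{K_{2\ell n}}{N_{2\ell n}}=\theta_1\cdots\theta_{n-1}R^n+\sum_{\substack{i,j\ge0\\ i+j\le n-1}}\Big(\prod_{k=1}^{i+j}\theta_{n-k}\Big)(R^i\chi)\otimes(\pi R^j). \tag{18}$$

By thinning, $2R$ is samplable with normalising constant $1$. To sample the sum, proceed as follows.

- Draw $(i,j)$ with probability $2^{-i-j-2}$, and fail if $i+j\ge n$.
- Flip the $i+j$ coins $\theta_{n-k}$.
- Make $i$ steps of $2R$ from $y$, and flip a $\chi/(2B)$-coin at the point reached.
- Draw from $\pi/(2B)$ and make $j$ steps of $2R$.

Return the last point if every operation succeeded. Its law is the sum in (18) divided by $16B^2$. The expected cost is at most $C\,\mathrm E(1+i+j)\le C$.

To sample the first term of (18), fail at once with probability $1-2^{-n}$. Otherwise make $n$ steps of $2R$ and flip the $n-1$ coins. The expected cost is at most $C(1+n2^{-n})$. For general $t$, compose with $K_{t-2\ell n}$ using Proposition 3.

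Samplability gives $K_{2\ell n}1\le CN_{2\ell n}$. Since $K_{2\ell n}\varphi=\lambda^{\ell n}\varphi$, the lower bound on $N_t$ follows. The upper bound follows from (10) and the identity $N_{2\ell n}=b^2\pi K_{2\ell(n-2)}\chi$ for $n\ge2$.

By Lemma 4 and dominated convergence, (18) converges to

$$K_\infty=\sum_{i,j\ge0}\theta_\infty^{i+j}(R^i\chi)\otimes(\pi R^j),$$

which is sampled in the same way. By (10) and the bounds on $N_t$, this limit is $c_*\varphi\otimes\psi$ with $c_*\in[c,C]$. ∎

### 3.4. The conditioned skeleton

Put $E_t(y)=1+g_t(y-x_0)$. By (13), $f_t/E_t$ is samplable for $t\le1$. Since $f_t=K_{t-1}f_1$, Proposition 4 shows that $f_t/N_{t-1}$ is samplable for $t\ge1$.

For $0<t<t'$, define

$$D_{t,t'}(y,dz)=K_{t'-t}(y,dz)f_t(z).$$

This measure has mass $f_{t'}(y)$ and is proportional to $p_t(x_0,z)p_{t'-t}(z,y)\,dz$.

**Lemma 5.** *Suppose that $t'\le1$ or $t\ge1$. Then the normalisation of $D_{t,t'}(y,\cdot)$ can be sampled at expected cost at most $C\lambda^{t'/2}E_{t'}(y)/f_{t'}(y)$.*

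*Proof.* If $t\ge1$, then $D_{t,t'}/(N_{t'-t}N_{t-1})$ is samplable, and its denominator is at most $C\lambda^{t'/2}$.

Let $t'\le1$. For $z\notin G_0$ we have $|z-x_0|\ge\eta/2$, so $g_t(z-x_0)\le C$. Hence

$$f_t(z)=\tilde f_t(z)\big(1+\mathbf 1_{G_0}(z)g_t(z-x_0)\big)$$

with $\tilde f_t$ samplable. Applying the two parts of Proposition 3 to the two summands shows that $D_{t,t'}(y,\cdot)/E_{t'}(y)$ is samplable.

In both cases, repeat the sampler until it succeeds. ∎

**Algorithm 2.** (The conditioned skeleton.)

1. *In cases (i) and (ii) of Theorem 1, add $T$ to the list of times, and add $1$ if $T>1$. In case (iii), add $1$. Call the resulting times $s_1<\dots<s_n$.*
2. *Draw $y_n$ with density proportional to $\omega f_T$ in case (i), or to $\psi f_{s_n}$ in case (iii). Set $y_n=x_1$ in case (ii).*
3. *For $i=n-1,\dots,1$, draw $y_i$ from the normalisation of $D_{s_i,s_{i+1}}(y_{i+1},\cdot)$.*
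4. *Output the values at the requested times.*

*Proof of Theorem 1.* Exactness follows from the Markov property and Proposition 2. It remains to implement step 2 and bound the cost.

The measure $\mathbf 1_H(y)E_T(y)\,dy$ is samplable by a mixture of a uniform and a Gaussian proposal. Hence $\omega f_T\,dy/N_{T-1}$ is samplable over all $T>0$. Its mass is

$$I_T=\mathrm P(\tau>T)/N_{T-1}, \tag{19}$$

which is at least $c$ by (12). In case (iii), we use the samplable measure

$$\int_Hdy\,K_\infty(y,dz)\,f_{s_n}(z)/N_{s_n-1},$$

whose mass is also at least $c$ by (12). Repeating until success, step 2 has bounded expected cost. The same argument applied to $\omega(y)K_\infty1(y)\,dy$ samples the quasi-stationary distribution.

Now consider a draw in step 3 that starts from time $t=s_{i+1}$. Except at the fixed endpoint in case (ii), the value at time $t$ has a density of the form $\omega f_t\,w_t$. By Lemma 5, the expected cost of the draw is at most

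$$C\lambda^{t/2}\int_HE_t\,\omega\,w_t\,dy. \tag{20}$$

In case (i),

$$w_t(y)=\frac{\mathrm P_y(\tau>T-t)}{\mathrm P_{x_0}(\tau>T)}\le C\lambda^{-t/2}$$

by (11) and (12). The same bound holds in the limit (iii). Since $\int_HE_t\le|H|+1$, the quantity (20) is bounded.

In case (ii), $w_t(y)=p_{T-t}(y,x_1)/p_T(x_0,x_1)$. If $t\le1$, then $T-t\ge2$, so again $w_t\le C\lambda^{-t/2}$. If $1<t<T$, then $E_t\le C$, and Proposition 4 with (12) gives

$$\int_H\omega\,w_t\,dy=\frac{K_{T-t}1(x_1)}{f_T(x_1)}\le C\lambda^{-t/2}.$$

If $t=T$, apply Lemma 5 and (12) directly at $x_1$.

There are at most $m+1$ draws in step 3, so the total expected cost is at most $Cm$. ∎

### 3.5. The Monte Carlo estimator

*Proof of Theorem 2.* Let $n=\max(0,\lfloor(T-1)/(2\ell)\rfloor)$. By (19),

$$\mathrm P(\tau>T)=I_T\;b^n\prod_{k=1}^{n-1}\theta_k^{-1}.$$

There are at most $T+1$ factors. Each is samplable and at least $c$, with uniform constants.

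Estimate each factor independently by a scaled average of $J$ coin flips, and let $\hat p$ be the product. Then $\hat p$ is unbiased, with relative variance $v\le(1+C/J)^{T+1}-1$. Take $J=\lceil C'(1+T)\varepsilon^{-2}\rceil$, with $C'\ge2$ so large that $v\le\varepsilon^2$.

Let $\bar h$ be the average of $h$ over $J$ further independent draws of $X_T$ given $\tau>T$, and set $\hat\nu=\hat p\,\bar h$. This estimator is unbiased and has expected cost at most $C(1+T)J$. Finally,

$$\frac{\operatorname{var}(\hat\nu)}{\mathrm P(\tau>T)^2}=v\,(\mathrm E\bar h)^2+\frac{1+v}{J}\operatorname{var}(h(X_T)\mid\tau>T)\le\varepsilon^2\,\mathrm E[h(X_T)^2\mid\tau>T].\qquad∎$$

## 4. Lower bounds

*Proof of Theorem 3.* For $q\in[1/4,1/2]$, let $(\iota_k)_{k\in\mathbb Z}$ be independent Bernoulli$(q)$ variables. Consider the drift $\mu_n(y)=\iota_{\lfloor ny_1\rfloor}\mathbf e$, where $\mathbf e$ is the first coordinate vector.

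*Testing.* Put $q_0=1/4$ and $q_1=q_0+\Delta\le1/2$. Suppose that, for some $n$, the output of the algorithm distinguishes $q_0$ from $q_1$ with both error probabilities at most $1/8$. Stop the algorithm if it requests more than $8N$ evaluations. Both errors are then at most $1/4$, so the two laws of the transcript are at total variation distance at least $1/2$.

Each evaluation reveals at most one new $\iota_k$. By the chain rule, the relative entropy of these laws is at most $8N\cdot\frac{16}3\Delta^2$. Pinsker's inequality gives

$$N\ge c\Delta^{-2}. \tag{21}$$

*Averaging.* Let $\Psi_n(0)=0$ and $\Psi_n'(u)=2\int_0^u(\iota_{\lfloor nv\rfloor}-q)\,dv$. By the strong law, almost surely $\Psi_n$ and $\Psi_n'$ tend to $0$ locally uniformly. Itô's formula, valid because $\Psi_n'$ is Lipschitz, gives

$$\int_0^t(\mu_n(X_s)\cdot\mathbf e-q)\,ds=\Psi_n(X^1_t)-\Psi_n(X_0^1)-\int_0^t\Psi_n'(X_s^1)\,dX^1_s.$$

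After localisation, the right side tends to $0$ in probability, uniformly on $[0,T]$. So, for almost every $(\iota_k)$, the process $X$ converges in law to $x_0+qt\mathbf e+W_t$.

The event $\{\tau>T\}$ is a continuity set of the limit law. Indeed, the exterior balls and Lebesgue's density theorem show that $\partial H$ is null, so $\mathrm P(\tau=T)=0$. The same balls and Blumenthal's law show that the limit process leaves $\overline H$ immediately after $\tau$. Both statements also hold for the half-line.

*Part (i).* Let $\nu(q)$ be the survival probability for the drift $q\mathbf e$. By the Cameron–Martin formula,

$$\nu(q)=e^{-q^2T/2}\,\mathrm E\big[e^{qW_T^1};\ x_0+W_t\in H\text{ for all }t\le T\big].$$

Thus $(\log\nu)'(q)\le-qT+\operatorname{diam}H\le-T/8$. Taking $\Delta=160\varepsilon/T\le1/4$ gives $\nu(q_0)\ge e^{20\varepsilon}\nu(q_1)$.

For large $n$, the survival probability under $\mu_n$ is within a factor $e^{\varepsilon}$ of $\nu(q)$ with probability at least $15/16$. By Chebyshev's inequality, $|\hat\nu/\nu-1|\le4\varepsilon$ with probability at least $15/16$. Hence $|\log(\hat\nu/\nu(q))|\le9\varepsilon$ with probability at least $7/8$. This distinguishes $q_0$ from $q_1$, and (21) applies.

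*Part (ii).* For a constant drift $q\ge1/4$, the probability of surviving forever is $1-e^{-2q}>1/3$. Therefore

$$\mathrm P\big(|X_T-1-qT|\ge7\sqrt T\mid\tau>T\big)\le3/49.$$

For large $n$, the corresponding probability under $\mu_n$, averaged over $(\iota_k)$, is at most $1/8$. One exact sample thus distinguishes $q_0$ from $q_1$ when $\Delta=14/\sqrt T\le1/4$, and (21) applies. ∎

## 5. Conclusions

Under (A1)–(A3), conditioning on the exponentially rare event $\{\tau>T\}$ costs a bounded expected amount of work per requested observation. Estimating the probability of that event to relative accuracy $\varepsilon$ is harder, with worst-case complexity of order $T^2\varepsilon^{-2}$.

These are complexity results, and we report no implementation. The constants are large, and we have not tracked their dependence on the dimension or the domain. We have not treated time-dependent coefficients or shown uniformity as $x_0$ approaches $\partial H$.

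## Appendix A. The Levi function (proof of Lemma 2)

On $\{Y>1\}$ we have

$$t<1/(2\pi),\qquad |v|^2\le d\,t\log(1/(2\pi t))<d. \tag{22}$$

This gives the support statement, and also $|v|+|v|^\alpha\le Ct^\gamma$ on that set. Let $\phi_t$ be the $\mathcal N(0,tI)$ density. The bound on $Z_y$ follows from $F\le Y\le\phi_t$.

In the variables $t=s/r^2$ and $v=a(y)^{-1/2}(z-y)/r$, the operator $r^2L_y$ becomes $\frac12\Delta$. The operator $r^2L$ becomes $L'=\frac12\tilde a:D^2+\tilde\mu\cdot\nabla$, where $\|\tilde a-I\|\le Cr^\alpha|v|^\alpha$ and $|\tilde\mu|\le Cr$. Direct differentiation gives

$$(\tfrac12\Delta-\partial_t)Y=\Big(t^{\gamma-1}+\tfrac12|v|^2\big((1+\gamma)t^{\gamma-2}+t^{2\gamma-2}\big)\Big)Y.$$

Put $S=t^{\gamma-1}(1+|v|^2/t)Y$. On $\{Y>1\}$ the expression above lies between $S/2$ and $2S$, while

$$|(L'-\tfrac12\Delta)Y|\le Cr^\alpha\Big(|v|^\alpha\Big(\frac1t+\frac{|v|^2}{t^2}\Big)+\frac{|v|}t\Big)Y\le Cr^\alpha S.$$

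So $0\le(L'-\partial_t)Y\le3S$ on this set when $r\le r_0$.

The function $\Phi$ is $C^2$, with $0\le\Phi'\le1$ and $\Phi''(u)=6(u-1)_+/u^4$. Both derivatives vanish for $u\le1$. Hence

$$(L'-\partial_t)F=\Phi'(Y)(L'-\partial_t)Y+\tfrac12\Phi''(Y)\,\nabla Y\cdot\tilde a\nabla Y\ge0.$$

We have $S\le Ct^{\gamma-1}\phi_{2t}(v)$. On $\{Y>1\}$, (22) gives $\phi_{2t}(v)\ge ct^{-d/4}$. Since $\gamma<d/4$,

$$\Phi''(Y)|\nabla Y|^2\le24|v|^2/t^2\le Ct^{-1}\log(1/t)\le Ct^{\gamma-1}\phi_{2t}(v).$$

Rescaling yields (5). The same estimates give $|(L'-\frac12\Delta)F|\le Cr^\alpha t^{\gamma-1}\phi_{2t}(v)\mathbf 1_{\{t<1\}}$, and integration yields (6). ∎

We also record a consequence of (3). For each $M>0$,

$$F(t,v)/\phi_t(v)\to1\quad\text{as }t\downarrow0,\text{ uniformly on }|v|\le M\sqrt t. \tag{23}$$

## Appendix B. The killed density (proof of Proposition 1)

*Part (i).* For the moment, allow either $r=c_0\rho$ or $r\equiv r_0$. Let $V\subset H$ be open with $z\in V$ and exit time $\tau_V$. Itô's formula for $Z_y(t-s,X_s)$ gives

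$$\mathrm E_z[Z_y(\epsilon,X_{t-\epsilon});\tau_V>t-\epsilon]\le Z_y(t,z)+\mathrm E_z\int_0^{(t-\epsilon)\wedge\tau_V}\Theta_y(t-s,X_s)\,ds.$$

Equality holds if $V=H$ and $r=c_0\rho$, because $Z_y$ then vanishes on $\partial H$.

For $f\in C_c(V)$, we have $\int f(y)Z_y(\epsilon,\cdot)\,dy\to f$ uniformly, by (5), (23) and (A1). Integrate the inequality against $f\ge0$ and let $\epsilon\downarrow0$. The process killed at $\tau_V$ then has a density $q^V(t,\cdot)$ satisfying

$$q^V\le\mathbf 1_V\big(Z_z^{(0)}+\Theta q^V\big)\quad\text{a.e., for each }t. \tag{24}$$

Again equality holds if $V=H$ and $r=c_0\rho$. Iterating it gives $q^H\ge p$ almost everywhere.

Suppose that $r$ is bounded below on $V$. Then $\int_V\Theta_y(s,z')\,dy\le C_Vs^{\gamma-1}$. After $n$ iterations of (24), the remainder has $L^1$ norm at most

$$(C_V\Gamma(\gamma)t^\gamma)^n/\Gamma(n\gamma+1),$$

which tends to $0$. Taking $r=c_0\rho$ and $V$ relatively compact in $H$ gives $q^V\le p$. Letting $V\uparrow H$ proves $q^H=p$ almost everywhere. Taking instead $r\equiv r_0$ and $V=H$, and convolving the bounds (5), gives

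$$p_t(z,y)\le Cg_t(y-z)\quad\text{for almost every }y,\ t\le2. \tag{25}$$

From now on $r=c_0\rho$. Fix $t'>0$ and put $q(t,y)=\int p_{t'}(z,z')p_t(z',y)\,dz'$. By (7), for every $y$,

$$q(t,y)=\int p_{t'}(z,z')Z_y(t,z')\,dz'+\Theta q(t,y).$$

By Itô's formula on $[0,t'\wedge\tau]$, the first term equals

$$Z_y(t+t',z)+\int_t^{t+t'}\!\!\int\Theta_y(s,z')p_{t+t'-s}(z,z')\,dz'\,ds.$$

The Markov property gives $q(s,\cdot)=p_{s+t'}(z,\cdot)$ almost everywhere. So the second term is the same double integral over $0<s<t$. By (7), the total is $p_{t+t'}(z,y)$.

*Part (ii).* Let $J(u)=2-u^{-d\Lambda^2}$ for $u\ge1$. Choose $\beta\in(0,1/2]$ with $8^{2\beta}J(2/\kappa)<J(4/\kappa)$, and let $\beta'\in\{\beta,2\beta\}$.

Call a ball $B(x,R)$ *admissible* for $y\in H$ if it is disjoint from $H$ and $|y-x|<8R/\kappa$. Put

$$\Psi_{x,R}(z)=R^{\beta'}J(|z-x|/R),\qquad w(y)=\inf\{\Psi_{x,R}(y):B(x,R)\text{ admissible for }y\}.$$

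The function $w$ is upper semicontinuous, hence Borel.

Write $\delta=\delta(y)$. Every admissible ball has $R>\kappa\delta/8$. By (A3), there is one with $R=\kappa\delta$ and $|y-x|\le2\delta$. Hence

$$(\kappa\delta/8)^{\beta'}\le w(y)\le(\kappa\delta)^{\beta'}J(2/\kappa). \tag{26}$$

An admissible ball with $|y-x|\ge4R/\kappa$ has $\Psi_{x,R}(y)\ge(\kappa\delta/8)^{\beta'}J(4/\kappa)$, which exceeds the upper bound in (26). So along a minimising sequence we eventually have $|y-x|<4R/\kappa$ and $R^{\beta'}\le2\delta^{\beta'}$.

Fix such a ball, and write $\Psi=\Psi_{x,R}$. The ball is admissible for every $z$ with $|z-y|\le\delta/2$, so $w\le\Psi\le4\delta^{\beta'}$ there. With $q=d\Lambda^2$ and $u=|z-x|/R\in[1,8/\kappa]$, we also have

$$L_y\Psi(z)\le\tfrac12qR^{\beta'-2}u^{-q-2}\big(d\Lambda-(q+2)/\Lambda\big)\le-c\,\delta^{\beta'-2}.$$

Write $\Theta_y=(L_y-\partial_s)Z_y+(L-L_y)Z_y$ and integrate the first term by parts. Using (6), (23) and $\iint Z_y=r^2\iint F$, we obtain

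$$\hat\Theta w(y)\le\iint\Theta_y\Psi\le\Psi(y)-cr^2\delta^{\beta'-2}+Cr^\alpha\delta^{\beta'}.$$

Now $r$ is comparable to $\delta$, and $\Psi(y)$ tends to $w(y)$ along the sequence. It follows that $\hat\Theta w(y)\le\zeta w(y)$ whenever $\delta(y)\le\delta_0$, where $\delta_0$ and $\zeta$ do not depend on $\xi$.

If $\delta(y)>\delta_0$, then (5) and (26) give $\hat\Theta w(y)\le C\xi^{-\gamma}w(y)$. This is at most $\zeta w(y)$ for large $\xi$. Iterating and using (26) proves (8).

*Part (iii).* We have $\iint Z_y\le C\rho(y)^2\le C\omega(y)^2$. So (7) and (8) give

$$\int_0^\infty\!\!\int e^{-\xi t}p_t(z,y)\,dz\,dt\le C\sum_n\hat\Theta^n(\omega^2)(y)\le C\omega(y)^2.$$

Together with (25), this yields

$$p_2(z,y)=\int_0^1\!\!\int p_{2-t}(z,z')p_t(z',y)\,dz'\,dt\le C\omega(y)^2.$$

For the lower bound, any two points of $H_{\eta'}$ are joined by a path of bounded length within a fixed compact subset of $H$. For $y$ near this subset, (23) gives $p_s(z,y)\ge Z_y(s,z)\ge cs^{-d/2}$ whenever $s$ is small and $|z-y|\le\sqrt s$.

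Take $s=t/n$ with $n$ a large constant. Place balls of radius $\sqrt s/3$ at $n-1$ equally spaced points of the path. For large $n$ the spacing is at most $\sqrt s/3$. Integrating over these balls in the Chapman–Kolmogorov identity proves the claim. ∎

## Appendix C. Long-time estimates (proof of Proposition 2)

Put $K=K_2$ and $k=k_1$. By Proposition 1(iii), $k(y,z)\le C\omega(y)\omega(z)$, and $k\ge c(\eta')$ on $H_{\eta'}\times H_{\eta'}$.

We use Jentzsch's theorem (Schaefer (1974, Theorem V.6.6)). A compact integral operator on $L^2(H)$ with strictly positive kernel has a positive spectral radius, which is an eigenvalue with an almost everywhere positive eigenfunction. Applied to $K$ and its adjoint, this gives $K\varphi=\lambda\varphi$ and $\psi K=\lambda\psi$. We take versions for which these identities hold everywhere.

Clearly $\lambda\le C$. Integrating $K\mathbf 1_{G_0}\ge c\mathbf 1_{G_0}$ against $\psi$ gives $\lambda\ge c$. Normalise first by $\int\varphi=\int\psi=1$, so that $\varphi,\psi\le C\omega$. For small $\eta'$, both functions put mass at least $1/2$ on $H_{\eta'}$. The eigenvalue equations then give $\varphi,\psi\ge c(\eta')$ there. Thus $\int\varphi\psi\in[c,C]$, and we rescale $\psi$ to make this integral $1$.

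Next we use Harris' theorem in the form of Hairer and Mattingly (2011, Theorems 1.2 and 1.3). Let a Markov kernel $\Pi$ satisfy $\Pi V\le\vartheta V+M$, with $V\ge0$ and $\vartheta<1$. Suppose that, for some $R>2M/(1-\vartheta)$, the measures $\Pi(y,\cdot)$ with $V(y)\le R$ have a common minorant of mass $\epsilon>0$. Then $\Pi$ has a unique invariant law $\varpi$, and

$$\|\Pi^nf-\varpi f\|\le C\zeta^n\|f-\varpi f\|,\qquad \|f\|=\sup\frac{|f|}{1+V},$$

where $C$ and $\zeta<1$ depend only on $\vartheta$, $M$, $R$ and $\epsilon$.

Let $Q(y,dz)=k(y,z)\varphi(z)\,dz/(\lambda\varphi(y))$ and $V=1/\varphi$. The law $\varphi\psi\,dz$ is invariant for $Q$, and it gives $V$ the mean $\int\psi\le C$. Splitting the integral at $H_{\eta'}$ gives

$$QV\le C|H\setminus H_{\eta'}|\,V+1/c(\eta')\le V/2+C$$

for a small fixed $\eta'$.

If $V(y)\le R$, then $Q(y,H\setminus H_{\eta''})\le CR|H\setminus H_{\eta''}|\le1/2$ for small $\eta''$. From every point of $H_{\eta''}$, the kernel $Q$ dominates $c(\eta'')\mathbf 1_{H_{\eta''}}\,dz$. So the theorem applies to $\Pi=Q^2$ with uniform constants. The drift inequality extends its conclusion to odd powers of $Q$.

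Take $f=k(\cdot,z)/\varphi\le CV$. Its invariant mean is $\lambda\psi(z)$, and $k_{n+1}(y,z)=\lambda^n\varphi(y)Q^nf(y)$. Since $\varphi(1+V)\le C$, this proves (10).

From (10) and $k(\cdot,z)\le C\omega(z)$ we get $k_n(y,z)\le C\lambda^n\omega(z)$, hence $p_{2n}\le C\lambda^n$. The Chapman–Kolmogorov identity then gives (11).

On $G_0\times G_0$ we have $p_{2n}\ge c\lambda^n$ for all $n\ge1$. This follows from (10) for large $n$, and from Proposition 1(iii) for the remaining $n$. Writing $t=2n+u$ with $u\in[1,3)$, and integrating over an intermediate point of $G_0$, gives the first bound in (12). The second follows by integration and monotonicity in $t$.

Finally, for $u\in[0,2)$, (10) gives

$$\mathrm P_z(\tau>2n+u)=\frac{\lambda^n}{\omega(z)}\big(c_u\psi(z)+O(\zeta^n)\big),\qquad c_u=\int_H\omega(y)\varphi(y)\mathrm P_y(\tau>u)\,dy\in[c,C].$$

With (11) and dominated convergence, this identifies the $Q$-process limit.

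For $u\in[2,4)$, we have $f_u\le C$ by Proposition 1(iii), and $\int\psi f_u\ge c$ by (12). By (10),

$$p_{2n+u}(x_0,y)=\lambda^n\omega(y)\Big(\varphi(y)\int\psi f_u+O(\zeta^n)\Big).$$

This identifies the quasi-stationary limit. ∎

## References

ANAND, K. AND JERRUM, M. (2022). Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* **51**, 1280–1295.

ANDRIEU, C., CHOPIN, N., DOUCET, A. AND RUBENTHALER, S. (2012). Perfect simulation for the Feynman–Kac law on the path space. Preprint, arXiv:1210.0376.

BALLY, V. AND KOHATSU-HIGA, A. (2015). A probabilistic interpretation of the parametrix method. *Ann. Appl. Prob.* **25**, 3095–3138.

BESKOS, A. AND ROBERTS, G. O. (2005). Exact simulation of diffusions. *Ann. Appl. Prob.* **15**, 2422–2444.

BLANCHET, J. AND ZHANG, F. (2020). Exact simulation for multivariate Itô diffusions. *Adv. Appl. Prob.* **52**, 1003–1034.

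BLANCHET, J., JIN, J. AND LIU, H. (2026). Exact simulation of multivariate diffusions and bridges. Preprint, arXiv:2610.11330.

CASELLA, B. AND ROBERTS, G. O. (2008). Exact Monte Carlo simulation of killed diffusions. *Adv. Appl. Prob.* **40**, 273–291.

CÉROU, F., DEL MORAL, P. AND GUYADER, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Prob. Statist.* **47**, 629–649.

CHAMPAGNAT, N. AND VILLEMONAIS, D. (2023). General criteria for the study of quasi-stationarity. *Electron. J. Prob.* **28**.

DEVROYE, L. (1986). *Non-Uniform Random Variate Generation*. Springer, New York.

ERMAKOV, S. M., NEKRUTKIN, V. V. AND SIPIN, A. S. (1989). *Random Processes for Classical Equations of Mathematical Physics*. Kluwer, Dordrecht.

FERRARI, P. A., FERNÁNDEZ, R. AND GARCIA, N. L. (2002). Perfect simulation for interacting point processes, loss networks and Ising models. *Stoch. Process. Appl.* **102**, 63–88.

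FRIKHA, N., KOHATSU-HIGA, A. AND LI, L. (2019). Integration by parts formula for killed processes: a point of view from approximation theory. *Electron. J. Prob.* **24**.

HAIRER, M. AND MATTINGLY, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, Basel, pp. 109–117.

HERRMANN, S. AND ZUCCA, C. (2020). Exact simulation of first exit times for one-dimensional diffusion processes. *ESAIM Math. Model. Numer. Anal.* **54**, 811–844.

HODGSON, J., JOHANSEN, A. M. AND POLLOCK, M. (2022). Unbiased simulation of rare events in continuous time. *Methodology Comput. Appl. Prob.* **24**.

HUBER, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Prob. Comput.* **25**, 577–591.

LEE, A., DOUCET, A. AND ŁATUSZYŃSKI, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. Preprint, arXiv:1407.5770.

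NACU, Ş. AND PERES, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Prob.* **15**, 93–115.

NUMMELIN, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitsth.* **43**, 309–318.

OÇAFRAIN, W. AND VILLEMONAIS, D. (2016). Non-failable approximation method for conditioned distributions. Preprint, arXiv:1606.08978.

POLLOCK, M., JOHANSEN, A. M. AND ROBERTS, G. O. (2016). On the exact and ε-strong simulation of (jump) diffusions. *Bernoulli* **22**, 794–856.

SCHAEFER, H. H. (1974). *Banach Lattices and Positive Operators*. Springer, Berlin.

STROOCK, D. W. AND VARADHAN, S. R. S. (1979). *Multidimensional Diffusion Processes*. Springer, Berlin.

WEITZ, D. (2006). Counting independent sets up to the tree threshold. In *Proc. 38th ACM Symp. Theory of Computing*, pp. 140–149.
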